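# Optimal Hash Functions for Better-than-Random Block Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashed block sampling estimates empirical variances from blocks of a table stored in hash order. The hash function ignores the stored values, so a block is only as accurate as a random sample of its size. We ask how many bits the hash function must know about the table for its blocks to be more accurate than that, while each key still leads directly to one block.

We answer this for every table and every workload of sums. The optimal number of bits per block is given by an explicit log-determinant program. Our upper and lower bounds agree in the leading constant, apart from lower-order terms and a slack in the error targets on the scale of the workload's discrepancy. The upper bound is a polynomial-time construction. For threshold counts, dividing the worst mean squared error by $S$ costs $(1+o(1))S/(8\ln 2)$ bits per block. With $O(1/\log n)$ bits per record, every block of $\tilde O(\sqrt h/(\theta\epsilon))$ records gives $\epsilon$-approximate variances of $h$ attributes under all range predicates of selectivity at least $\theta$. The bound for random samples grows as $1/\epsilon^2$.

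**KEYWORDS:** Block Sampling; Empirical Variance; Perfect Hashing; Discrepancy

## 1 INTRODUCTION

The empirical variance of an attribute under a predicate is determined by three sums over the matching records: the count, the sum of values and the sum of squares. Large tables call for estimating these sums by sampling, and storage hardware favors sampling whole blocks. The difficulty is that the records in a block may resemble one another [5].

Chen, Zhang and Wang [6] address this by sampling from tables stored in the order of a 4-wise independent hash function. One layout then serves two purposes: a key determines where its record lies, and a block represents the table. Their aim is to match independent sampling.

Can such a layout do better than independent sampling? Discrepancy algorithms can divide a table into blocks that are far more representative than random ones [1, 8]. However, recording an arbitrary division into $m$ blocks takes $\log_2m$ bits per record, which amounts to an index. Between the oblivious hash function and the index lies a question that, to our knowledge, has not been studied:

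> *How long must the description of a hash function be if its blocks are to reach a prescribed accuracy?*

We show that the cost per block is the least relative entropy needed to shrink a standard Gaussian vector, with one coordinate per record, until every query has its prescribed variance. No distributional assumption is made, and there may be more queries than records.

Theorem 1 constructs hash functions of this size. They are also essentially no worse than ordinary hashing on queries outside the workload. Theorem 2 gives the matching lower bound for each individual workload. Theorem 3 applies the construction to the $\epsilon$-approximate and top-$k$ queries of [6].

## 2 PRELIMINARIES

### 2.1 Problem Definition

A static table has $n$ records, with distinct keys from a universe of size between $n^2$ and $n^{O(1)}$. A *layout* $Y\in[m]^n$ assigns each record to one of $m$ blocks, where $2\le m\le n$. The average block size is $b=n/m$. Our blocks are hash buckets, so they are contiguous when the table is stored in hash order.

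A *query* is a vector $q\in\mathbb R^n$ whose answer is $\sum_tq_t$. For example, $q_t$ may be the squared value of record $t$ if it satisfies a predicate, and zero otherwise. A *workload* $Q$ is a finite set of queries.

**Definition 1 (Block error).** The error of block $u$ on query $q$, and the mean squared error of a random layout, are

$$e_u(q)=\sum_t q_t\Big(\mathbf 1[Y_t=u]-\frac1m\Big),\qquad \mathrm{MSE}(q)=\frac1m\sum_u\mathbb E\,e_u(q)^2 .$$

**Definition 2 (Hash scheme).** A hash scheme reads the table and outputs a *description* from a prefix-free code. The block of a record must be computable from its key and the description. Both steps may use public randomness that is independent of the table, such as ideal hash functions.

The scheme *meets targets* $v=(v_q)_{q\in Q}$, with all $v_q>0$, if $\mathrm{MSE}(q)\le v_q$ for every $q\in Q$ and every assignment of keys to the records. Its *size* is the expected description length in bits, maximized over those assignments.

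**Definition 3 (Width).** A workload has width at most $\gamma$ if $q_t=\langle\psi_q,\phi_t\rangle$ for vectors with $\|\psi_q\|\le\gamma$ and $\|\phi_t\|\le1$.

The least such $\gamma$ is the factorization norm $\gamma_2$ of the query matrix. It equals hereditary discrepancy up to logarithmic factors [15].

Throughout, $\delta\in(0,1/2)$ is fixed and $n$ is sufficiently large. The letter $C$ denotes constants that do not depend on $\delta$ or on the table.

**Table 1: Frequently used notation.**

| Notation | Meaning |
|---|---|
| $n,\ m,\ b$ | records, blocks, average block size |
| $Q,\ \gamma,\ v$ | workload, width, error targets |
| $G(v)$ | rate of the workload, in nats per block |
| $\mathrm{KL}(Y)$ | relative entropy of $Y$ from the uniform law on $[m]^n$, in nats |
| $h,\ \theta,\ \epsilon$ | attributes, selectivity, error bound for variances |

### 2.2 Existing Solutions

**Oblivious hashing.** Every pairwise independent hash function into $[m]$ gives exactly

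$$\mathrm{MSE}(q)=(1-1/m)\,\|q\|^2/m .$$

More independence cannot reduce this error.

**Perfect hashing.** Data-dependent hash functions can equalize block sizes using very few bits [3, 10, 11]. This concerns just one query, the all-ones vector.

**Balanced assignment.** Discrepancy methods handle many queries at once [1, 8, 13]. Their guarantees concern the assignment itself, and do not provide a short rule for recovering a block from a key.

## 3 OUR SOLUTION

We first solve a Gaussian version of the problem. We then imitate that solution by placing records one at a time with slightly biased probabilities. Finally, we search for hash seeds that reproduce these placements. All proofs are in Appendix A.

### 3.1 The Rate of a Workload

For a positive definite $n\times n$ matrix $K$, let

$$D(K)=\tfrac12(\operatorname{tr}K-n-\ln\det K).$$

This is the relative entropy of $N(0,K)$ from $N(0,I)$.

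**Definition 4 (Rate).**

$$G(v)=\min\{D(K):\ q^{\mathsf T}Kq\le m\,v_q\ \text{ for all }q\in Q\}.$$

For $M\succeq0$, the function $D(K)+\frac12\operatorname{tr}(MK)$ has minimum $\frac12\ln\det(I+M)$, attained at $K=(I+M)^{-1}$. The program is strictly feasible, so Lagrange duality gives

$$G(v)=\sup_{\lambda\ge0}\Big[\tfrac12\ln\det(I+M_\lambda)-\tfrac m2\sum_q\lambda_qv_q\Big],\qquad M_\lambda=\sum_q\lambda_q\,qq^{\mathsf T}.\tag{1}$$

A record cannot be split among blocks, so the Gaussian model is accurate only if no single record has much influence. The next two lemmas enforce this at an additive cost in the targets.

**Lemma 1.** *Let $\lambda\ge0$, $\rho>0$ and $F=(m\gamma^2/\rho)\sum_q\lambda_q$. There is a matrix $0\preceq M'\preceq M_\lambda$, with diagonal entries at most $\rho/m$, such that*

$$\ln\det(I+M')\ge\ln\det(I+M_\lambda)-F,\qquad \operatorname{tr}\big((M_\lambda-M')(I+M')^{-1}\big)\le F .$$

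**Lemma 2.** *For every $\rho>0$ there is a matrix $M\succeq0$, with diagonal entries at most $\rho/m$, such that $K=(I+M)^{-1}$ satisfies*

$$D(K)\le G(v),\qquad q^{\mathsf T}Kq\le m\,(v_q+\gamma^2/\rho)\quad\text{for all }q\in Q .$$

### 3.2 Building the Hash Function

Number the records in key order. Set

$$\rho=\frac{\delta^2}{100\ln n},\qquad V_q=v_q+\frac{\gamma^2}{\rho}.$$

Take $K$ from Lemma 2 and compute the factorization

$$K=(I+N)\operatorname{diag}(d_1,\dots,d_n)(I+N)^{\mathsf T},$$

where $N$ is strictly lower triangular. Algorithm 1 uses $N$ to offset the random errors of earlier placements.

**Algorithm 1: Balanced Placement**

For $t=1,\dots,n$:

1. Set $\nu_t(u)=1/m+\sum_{s<t}N_{ts}\eta_s(u)$ for every block $u$.
2. If $|m\nu_t(u)-1|>\delta$ for some $u$, declare *overflow*. For this record and all later ones, use the uniform law as $\nu_t$ and set $\eta_t=0$.
3. Draw $Y_t\sim\nu_t$. If no overflow has occurred, set $\eta_t(u)=\mathbf 1[Y_t=u]-\nu_t(u)$.

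The entries of each $\eta_s$ sum to zero, so each law used in Step 3 is a probability distribution.

**Lemma 3.** *Algorithm 1 overflows with probability at most $2n^{-8}$, and it has the following properties.*

1. *$\mathrm{KL}(Y)\le(1+C\delta)\,m\,G(v)$.*
2. *$\mathrm{MSE}(q)\le(1+\delta)V_q+\gamma^2$ for every $q\in Q$.*
3. *$\mathrm{MSE}(q)\le(1+2\delta)\|q\|^2/m$ for every $q\in\mathbb R^n$.*
4. *Fix $q\in Q$, a set $U$ of $r$ blocks, and $L>0$. The probability that there is no overflow and*
$$\Big|\sum_{u\in U}e_u(q)\Big|>3\sqrt{rV_qL}+3L\sqrt{\rho V_q}$$
*is at most $2e^{-L}$.*

Algorithm 2 turns this process into a hash function. Let $H_{i,j}$, for $i,j\ge1$, be independent public ideal hash functions into $[m]$. Let $\Gamma=n^{1/\delta}$.

**Algorithm 2: Seed Search**

For segments $i=1,2,\dots$, until all records are placed, try seeds $j=1,2,\dots$ as follows.

1. Start at the first unplaced record with $\Lambda=1$.
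2. For successive records $t$, compute $\nu_t$ as in Algorithm 1. Tentatively set $Y_t=H_{i,j}(\mathrm{key}_t)$ and multiply $\Lambda$ by $m\nu_t(Y_t)$. Stop when $\Lambda\ge\Gamma$ or the table ends.
3. With probability $\Lambda/(2\Gamma)$, keep these placements, store $j$ and the last key, and begin the next segment. Otherwise undo them and try the next seed.

A lookup finds the key's segment by binary search and evaluates one hash function.

**Lemma 4.** *The layouts produced by Algorithms 1 and 2 have the same distribution. The expected description length is at most $(1+C\delta)\,\mathrm{KL}(Y)/\ln2+C\delta^{-1}\log n$ bits.*

**Theorem 1.** *For every workload of width at most $\gamma$ and all targets $v$, there is a hash scheme of size at most*

$$(1+C\delta)\,\frac{m\,G(v)}{\ln2}+C\delta^{-1}\log n$$

*that meets the targets $(1+\delta)v_q+C\gamma^2\delta^{-2}\log n$. Every other query has $\mathrm{MSE}(q)\le(1+2\delta)\|q\|^2/m$. For fixed $\delta$, the expected construction time is polynomial.*

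### 3.3 Lower Bound

The lower bound has three steps. A short description forces the layout to have small relative entropy. That entropy can be divided among the blocks. Each block must then spend almost $G$ nats to be accurate.

Write $p=1/m$, and let $P_0$ be the law of $n$ independent Bernoulli$(p)$ variables. Let $X^u=(\mathbf 1[Y_t=u])_{t\le n}$ describe the contents of block $u$.

**Lemma 5.** *Suppose a scheme of size $\ell$ has MSE at most $b$ on the all-ones query. If the keys are uniformly random and distinct, then $\mathrm{KL}(Y)\le\ell\ln2+m+1$.*

**Lemma 6.** *If $m\ge e^4$, every random layout satisfies*

$$\sum_u\mathrm{KL}(X^u\,\|\,P_0)\le(1+C/\ln m)\,\mathrm{KL}(Y).$$

**Lemma 7.** *Let $M\succeq0$ have diagonal entries at most $\rho/m$, where $\rho$ is below a small absolute constant. For $X\sim P_0$,*

$$\ln\mathbb E\exp\Big(-\frac m2(X-p\mathbf 1)^{\mathsf T}M(X-p\mathbf 1)\Big)\le-\frac{1-p-C\sqrt\rho}{2}\,\ln\det(I+M).$$

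Lemma 7 places no restriction on the rank or the norm of $M$. This is why the next theorem covers arbitrary workloads.

**Theorem 2.** *Let $m\ge e^{1/\delta}$. Suppose the workload has width at most $\gamma$ and contains the all-ones query with target at most $b$. Every hash scheme that meets the targets $v$ has size at least*

$$\frac{(1-C\delta)\,m\,G\big((1+C\delta)v+\gamma^2\delta^{-2}\big)-m-1}{\ln2}.$$

**Remark.** The condition on the all-ones query only asks that block sizes be about as even as under ordinary hashing. Some additive slack in Theorem 1 is unavoidable. A query supported on one record has the same MSE in every layout, although its rate is finite for every positive target.

### 3.4 $\epsilon$-Approximate and Top-$k$ Queries

Suppose there are $h\le n$ attributes with values in $[0,1]$. A *range predicate* is a conjunction of interval conditions on $d$ designated attributes, where $d$ is constant. We estimate a variance by the empirical variance of the matching records in one block.

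**Theorem 3.** *Let $\epsilon,\theta\in(0,1]$ and $b\ge C_d\sqrt h\,(\log n)^{d+1}/(\theta\epsilon)$. There is a hash scheme of size $O(n/\log n)$ for which the following holds with probability at least $1-1/n$. Every block has at most $2b$ records. Every block estimates the variance of every attribute within $\epsilon$, under every range predicate of selectivity at least $\theta$.*

Returning the $k$ largest estimates then answers the approximate top-$k$ query of [6].

**Remark.** At failure probability $1/n$, the bound in [6] is $O(\log n/(\theta\epsilon^2))$ records per attribute. Theorem 3 improves on it when $1/\epsilon\gg\sqrt h\log^dn$. It holds for all blocks and predicates together, so queries may be chosen adaptively. If a block spans several pages, a second ordinary hash function can select the page within it.

## 4 EXAMPLES

We evaluate the rate for two workloads. In both, $S$ is the factor by which the targets improve on ordinary hashing.

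**Proposition 1.**

1. *For $k$ nonzero queries with $v_q=\|q\|^2/(mS)$ and $S\ge1$,*
$$G(v)\le\frac k2\Big(\ln S-1+\frac1S\Big),$$
*with equality if the queries are orthogonal.*
2. *Order the records by one attribute, and let $Q$ consist of the indicators of the $n$ prefixes, each with target $b/S$. If $S\to\infty$ and $S=o(n)$, then $G(v)=(1+o(1))S/8$.*

Without predicates, the variances of $h$ attributes involve $2h+1$ queries. Their rate is therefore at most $(h+\frac12)\log_2S$ bits per block. Thresholds change the dependence on $S$ from logarithmic to linear.

**Corollary 1.** *Suppose $m\ge\log n$, $S\to\infty$ and $S=o(b/\log^3n)$. The minimum size of a hash scheme with MSE at most $b/S$ on every threshold count is*

$$(1+o(1))\,\frac{S}{8\ln2}\approx0.18\,S\quad\text{bits per block}.$$

## 5 RELATED WORK

**Block and hash sampling.** Chaudhuri et al. [5] and PilotDB [20] measure the errors of an existing layout and adjust the sample size. Chen et al. [6] use hash order to obtain representative blocks. Thorup [18] shows that pairwise independence gives bottom-$k$ samples the usual square-root error. These works do not choose the layout to suit the values.

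**Perfect hashing.** Storing a successful seed for each group of keys is standard [3, 10]. Lemma 5 is an entropy form of the classical counting lower bound [11]. Harsha et al. [14] show that rejection sampling transmits a sample at a cost close to its relative entropy. Algorithm 2 applies that principle in segments short enough to search in polynomial time.

**Balanced designs.** Balanced sampling [7] and rerandomization [16, 19] reduce covariate imbalance, and a seed search is a form of rerandomization. Those analyses of rerandomization relate acceptance probability to variance reduction through normal approximations, which restrict the number of covariates.

The Gram–Schmidt walk design [13] achieves covariance bounds of ridge form for two groups. Algorithm 1 builds on the linear feedback of the self-balancing walk [1]. Dwivedi et al. [9] obtain low discrepancy by occasionally rejecting random points. Our contribution is to identify the description length needed for $m$ blocks, including its leading constant, and to attain it efficiently.

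**Small-ball estimates.** Combining Fourier inversion with the Brascamp–Lieb inequality follows Ball [2] and Rudelson and Vershynin [17]. Lemma 7 adds a damping term that controls the periodicity of discrete variables without losing the leading constant. The constant $1/8$ in Proposition 1 is the classical $L^2$ small-ball constant of Brownian motion [4].

## 6 CONCLUSION

A hash function that carries a small amount of information about the table can make all its blocks more accurate than random samples. A Gaussian convex program determines how much information is needed.

The results assume a static table and public ideal hash functions. The construction time has exponent $O(1/\delta)$, and we have run no experiments. The lower bound concerns ordinary block sums: a separate synopsis can be smaller if the blocks themselves need not be representative. For targets of order $\gamma^2\log n$ or less, our bounds need not match.

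## A PROOFS

We use two published inequalities.

*Freedman's inequality* [12]. Suppose a martingale starts at zero, has increments bounded in absolute value by $R$, and has total conditional variance at most $W$. Its final absolute value exceeds $z$ with probability at most $2\exp(-z^2/(2W+2Rz/3))$. In particular, it exceeds $\sqrt{2WL}+2RL/3$ with probability at most $2e^{-L}$.

*The geometric Brascamp–Lieb inequality* [2]. Suppose unit vectors $u_i\in\mathbb R^n$ and weights $\tau_i>0$ satisfy $\sum_i\tau_iu_iu_i^{\mathsf T}=I$. Then, for integrable $f_i\ge0$,

$$\int_{\mathbb R^n}\prod_if_i(\langle z,u_i\rangle)^{\tau_i}\,dz\le\prod_i\Big(\int_{\mathbb R} f_i\Big)^{\tau_i}.$$

**Proof of Lemma 1.** Let $a=\rho/m$, and let $\Phi$ have columns $\phi_t$. Put

$$W=\sum_q\lambda_q\psi_q\psi_q^{\mathsf T},\qquad A=W^{1/2}\Phi,\qquad T=I+W/a,\qquad M'=A^{\mathsf T}T^{-1}A .$$

Then $M_\lambda=A^{\mathsf T}A\succeq M'$ and $\operatorname{tr}(T-I)\le F$. Since $W^{1/2}T^{-1}W^{1/2}\preceq aI$, we have $M'_{tt}\le a\|\phi_t\|^2\le a$. Next,

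$$\det(I+M')=\frac{\det(T+AA^{\mathsf T})}{\det T}\ge\det(I+M_\lambda)\,e^{-F}.$$

Finally, $A'=T^{-1/2}A$ satisfies $A'(I+A'^{\mathsf T}A')^{-1}A'^{\mathsf T}\preceq I$. Hence $A(I+M')^{-1}A^{\mathsf T}\preceq T$, and

$$\operatorname{tr}\big((M_\lambda-M')(I+M')^{-1}\big)\le\operatorname{tr}\big((I-T^{-1})T\big)\le F.\qquad\square$$

**Proof of Lemma 2.** The set

$$\mathcal K=\{K:\ 0\prec K\preceq I,\ (K^{-1})_{tt}\le1+\rho/m\ \text{for all }t\}$$

is convex and compact. Consider

$$\mathcal L(K,\lambda)=D(K)+\tfrac12\operatorname{tr}(M_\lambda K)-\tfrac m2\sum_q\lambda_q(v_q+\gamma^2/\rho).$$

For any $\lambda\ge0$, the matrix $K'=(I+M')^{-1}$ from Lemma 1 belongs to $\mathcal K$. It satisfies

$$D(K')+\tfrac12\operatorname{tr}(M_\lambda K')\le\tfrac12\ln\det(I+M')+\tfrac F2\le\tfrac12\ln\det(I+M_\lambda)+\tfrac F2 .$$

By (1), $\mathcal L(K',\lambda)\le G(v)$.

The function $\mathcal L$ is continuous, convex in $K$ and affine in $\lambda$. The minimax theorem therefore gives a single $K\in\mathcal K$ with $\mathcal L(K,\lambda)\le G(v)$ for all $\lambda\ge0$. Taking $\lambda=0$ bounds $D(K)$. Letting each $\lambda_q$ tend to infinity gives the constraints. Set $M=K^{-1}-I$. $\square$

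**Proof of Lemma 3.** Write $a=\rho/m$.

*Bounds on the factorization.* Let $x\sim N(0,K)$. Given $x_1,\dots,x_{s-1}$, the remaining coordinates have covariance $K_s=(I+M_s)^{-1}$, where $M_s$ is the restriction of $M$ to indices at least $s$. Thus $d_s=(K_s)_{ss}$ and $N_{ts}=(K_s)_{ts}/d_s$ for $t>s$.

Since $0\preceq I-K_s\preceq M_s$, each entry of $I-K_s$ has absolute value at most $a$. Also $\sum_sN_{ts}^2d_s=K_{tt}-d_t\le a$. Consequently,

$$1-a\le d_s\le1,\qquad|N_{ts}|\le2a,\qquad\sum_sN_{ts}^2\le2a.\tag{2}$$

Moreover,

$$2D(K)=\sum_t(d_t-1-\ln d_t)+\sum_{s<t}N_{ts}^2d_s\ge(1-a)\|N\|_F^2.\tag{3}$$

For a query $q$, let $y=(I+N)^{\mathsf T}q$. Then

$$\|y\|^2\le q^{\mathsf T}Kq/(1-a).\tag{4}$$

Now let $q\in Q$, and let $q'$ be its restriction to indices at least $s$. We have $d_sy_s=(K_sq')_s=q_s-(M_sK_sq')_s$. By Cauchy–Schwarz and $K_sM_sK_s\preceq K_s$,

$$(M_sK_sq')_s^2\le a\,q'^{\mathsf T}K_sq'\le a\,q^{\mathsf T}Kq\le\rho V_q .$$

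The middle step holds because conditioning reduces the variance of a Gaussian. Since also $|q_s|\le\gamma\le\sqrt{\rho V_q}$,

$$|y_s|\le4\sqrt{\rho V_q}.\tag{5}$$

*Overflow.* The vectors $\eta_s$ are martingale differences with $\mathbb E\|\eta_s\|^2\le1$. The conditional variance of $\eta_s(u)$ is at most $2/m$.

Fix $t$ and $u$. By (2), the martingale $\sum_{s<t}mN_{ts}\eta_s(u)$ has increments at most $2\rho$ and total conditional variance at most $4\rho$. It exceeds $\delta$ in absolute value with probability at most $2e^{-\delta^2/(10\rho)}=2n^{-10}$. A union bound over $t$ and $u$ gives $2n^{-8}$.

*Part 1.* For $|z|\le\delta$ we have $(1+z)\ln(1+z)-z\le z^2/(2(1-\delta))$. Steps at or after an overflow contribute no relative entropy. The chain rule and (3) give

$$\mathrm{KL}(Y)\le\frac m{2(1-\delta)}\sum_t\mathbb E\Big\|\sum_{s<t}N_{ts}\eta_s\Big\|^2\le\frac{m\|N\|_F^2}{2(1-\delta)}\le\frac{m\,G(v)}{(1-\delta)(1-a)}.$$

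*Parts 2 and 3.* Without overflow,

$$\mathbf 1[Y_t=u]-1/m=\eta_t(u)+\sum_{s<t}N_{ts}\eta_s(u),$$

so $e_u(q)=\sum_sy_s\eta_s(u)$. This case contributes at most $\|y\|^2/m$ to the MSE. We always have $e_u(q)^2\le n\|q\|^2$, so overflow contributes at most $2n^{-7}\|q\|^2$.

Part 2 follows from (4), Lemma 2 and $\|q\|^2\le n\gamma^2$. Part 3 follows from (4) and $K\preceq I$.

*Part 4.* Consider the martingale $\sum_sy_s\sum_{u\in U}\eta_s(u)$. Its increments are bounded by (5). Its total conditional variance is at most $(2r/m)\|y\|^2\le4rV_q$. Apply Freedman's inequality. $\square$

**Proof of Lemma 4.** Fix the earlier segments. The possible outcomes of a trial form a complete prefix-free set of strings. An outcome of length $k$ has probability $m^{-k}$ in a trial, and probability $\Lambda m^{-k}$ under Algorithm 1. Each factor of $\Lambda$ is at most 2, so $\Lambda\le2\Gamma$.

A trial is therefore accepted with probability exactly $1/(2\Gamma)$, and the accepted string has the law given by Algorithm 1. The accepted seed is geometric with mean $2\Gamma$ and is independent of that string. Storing the seed, the boundary key and a pointer takes

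$$\log_2\Gamma+O(\log n)=(1+O(\delta))\log_2\Gamma$$

bits in expectation.

Let $J$ be the number of segments and $\Lambda_i$ their final ratios. Then $\mathrm{KL}(Y)=\mathbb E\sum_{i\le J}\ln\Lambda_i$. Every segment but the last contributes at least $\ln\Gamma$. Given that segment $i$ begins, the expected negative part of $\ln\Lambda_i$ is at most $\max_{0<z\le1}z\ln(1/z)<1$. Hence

$$\mathrm{KL}(Y)\ge(\mathbb EJ-1)\ln\Gamma-\mathbb EJ,\qquad\text{so}\qquad\mathbb EJ\le\frac{\mathrm{KL}(Y)+\ln\Gamma}{\ln\Gamma-1}.$$

Multiplying by the cost per segment proves the bound. $\square$

**Proof of Theorem 1.** The size and error bounds follow from Lemmas 3 and 4, which hold for every key order.

The matrix $K$ solves a convex program over $\mathcal K$. Inverse-polynomial accuracy suffices because the statement has slack. There are at most $n$ segments. Each needs $2n^{1/\delta}$ trials in expectation, and each trial takes polynomial time. $\square$

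**Proof of Lemma 5.** Fix the public randomness $\omega$. A description $z$ maps some fraction $\pi_u$ of the universe to block $u$. Independent uniform keys are distinct with probability at least $1/2$.

Let $Z$ be the chosen description. For a layout $y$ with block sizes $n_u$,

$$\Pr[Z=z,\,Y=y\mid\omega]\le2\prod_u\pi_u^{n_u}\le2\prod_u\Big(\frac{n_u}n\Big)^{n_u}\le2m^{-n}\exp\Big(\sum_u\frac{(n_u-b)^2}b\Big).$$

The last step uses $\ln x\le x-1$. The sum in the exponent has expectation at most $m$. Writing $\mathsf H$ for entropy in nats, we obtain

$$\mathsf H(Z,Y\mid\omega)\ge n\ln m-m-1 .$$

The code is prefix-free, so $\mathsf H(Z,Y\mid\omega)\le\ell\ln2+\mathsf H(Y)$. Finally, $\mathrm{KL}(Y)=n\ln m-\mathsf H(Y)$. $\square$

**Proof of Lemma 6.** Apply the chain rule to each $\mathrm{KL}(X^u\|P_0)$. By convexity, conditioning on $Y_1,\dots,Y_{t-1}$ instead of $X^u_1,\dots,X^u_{t-1}$ can only increase its terms. It therefore suffices to treat a single record with law $\nu$.

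Let $f(x)=x\ln(x/p)-x+p$, so that $\mathrm{KL}(\nu)=\sum_uf(\nu_u)$. The left side of the lemma equals

$$\mathrm{KL}(\nu)+\sum_u(1-\nu_u)\ln\frac{1-\nu_u}{1-p}\le\mathrm{KL}(\nu)+\frac1{1-p}\sum_u(\nu_u-p)^2 .$$

On $(0,\sqrt p]$ we have $f''\ge\sqrt m$, so $f(x)\ge\sqrt m\,(x-p)^2/2$ there and at $x=0$. For $\sqrt p<x\le1$,

$$f(x)\ge x\big(\tfrac12\ln m-1\big)\ge\tfrac14(x-p)^2\ln m .$$

Thus $(x-p)^2\le Cf(x)/\ln m$ throughout $[0,1]$. Summing over $u$ completes the proof. $\square$

**Proof of Lemma 7.** Write $mM_{st}=\langle w_s,w_t\rangle$ with $w_t\in\mathbb R^n$ and $\|w_t\|^2\le\rho$. Ignore indices with $w_t=0$. We must bound $\mathbb Ee^{-\|\xi\|^2/2}$, where $\xi=\sum_t(X_t-p)w_t$. Define

$$c=p(1-p),\qquad A=I+c\sum_tw_tw_t^{\mathsf T},\qquad\tau_t=c\,w_t^{\mathsf T}A^{-1}w_t,\qquad\beta_t=c/\tau_t .$$

Then $\beta_t\ge1/\rho$ and

$$\sum_t\tau_t=\operatorname{tr}(I-A^{-1})\le\ln\det A.\tag{6}$$

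*Fourier step.* Let $\kappa=\rho^{-1/2}$ and $P=I+\kappa\sum_t\tau_tw_tw_t^{\mathsf T}$. Then $\ln\det P\le\sqrt\rho\sum_t\tau_t$. Since $P\succeq I$,

$$e^{-\|\xi\|^2/2}\le e^{-\xi^{\mathsf T}P^{-1}\xi/2}=\mathbb E_{g\sim N(0,P^{-1})}\,e^{i\langle g,\xi\rangle}.$$

Also $|1-p+pe^{is}|\le e^{-c(1-\cos s)}$. With $s_t=\langle g,w_t\rangle$, these facts give

$$\mathbb Ee^{-\|\xi\|^2/2}\le\frac{\sqrt{\det P}}{(2\pi)^{n/2}}\int e^{-\|g\|^2/2}\prod_t\Big(e^{-\kappa s_t^2/2-\beta_t(1-\cos s_t)}\Big)^{\tau_t}dg.\tag{7}$$

*Brascamp–Lieb step.* Substitute $g=A^{-1/2}z$. Take the unit vectors along $A^{-1/2}w_t$, with weights $\tau_t$. Add the unit vectors along the columns of $A^{-1/2}$, with weights $(A^{-1})_{jj}$. The weighted outer products of all these vectors sum to $I$, so the weights sum to $n$.

The factor $e^{-\|g\|^2/2}$ corresponds to the function $e^{-y^2/2}$ on each vector of the second group. Each of these functions has integral $\sqrt{2\pi}$.

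For vector $t$ of the first group, $s_t=y/\sqrt{\beta_t}$. Splitting its integral into periods gives

$$\sqrt{\beta_t}\int_{\mathbb R}e^{-\kappa s^2/2-\beta_t(1-\cos s)}ds\le\Big(1+2\sum_{j\ge1}e^{-\kappa\pi^2j^2/2}\Big)\sqrt{\beta_t}\int_{-\pi}^{\pi}e^{-\beta_t(1-\cos s)}ds .$$

By Laplace's method, the last integral is $\sqrt{2\pi/\beta_t}\,(1+O(1/\beta_t))$. The right side is therefore at most $\sqrt{2\pi}\,(1+C\sqrt\rho)$.

Apply the Brascamp–Lieb inequality to (7). The powers of $2\pi$ cancel, and (6) yields

$$\ln\mathbb Ee^{-\|\xi\|^2/2}\le-\tfrac12\ln\det A+C\sqrt\rho\sum_t\tau_t\le-\big(\tfrac12-C\sqrt\rho\big)\ln\det A .$$

To finish, note that $\det A=\det(I+(1-p)M)\ge\det(I+M)^{1-p}$. $\square$

**Proof of Theorem 2.** We may assume that $\delta$ is small, since otherwise the bound is vacuous for large $C$. Draw random distinct keys. Fix $\lambda\ge0$, and take $M'$ from Lemma 1 with $\rho=\delta^2$. Define

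$$f(X)=-\tfrac m2(X-p\mathbf 1)^{\mathsf T}M'(X-p\mathbf 1).$$

The variational formula for relative entropy gives

$$\mathrm{KL}(X^u\|P_0)\ge\mathbb Ef(X^u)-\ln\mathbb E_{P_0}e^f .$$

Since $M'\preceq M_\lambda$, the average of $\mathbb Ef(X^u)$ over $u$ is at least $-\frac m2\sum_q\lambda_qv_q$.

Let $\alpha=1-p-C\delta$, which is $1-O(\delta)$ because $p\le\delta$. Lemmas 7 and 1 give

$$\frac1m\sum_u\mathrm{KL}(X^u\|P_0)\ge\alpha\Big[\tfrac12\ln\det(I+M_\lambda)-\tfrac m2\sum_q\lambda_q\Big(\frac{v_q}\alpha+\frac{\gamma^2}{\delta^2}\Big)\Big].$$

By (1), the supremum of the right side over $\lambda$ is $\alpha\,G(v/\alpha+\gamma^2/\delta^2)$. Now apply Lemma 6, using $1/\ln m\le\delta$, and then Lemma 5. $\square$

**Proof of Theorem 3.** For each range predicate, include its count query and the sum and sum-of-squares queries of every attribute. There are $n^{O(d)}$ queries.

*Width.* In rank coordinates, a record lies in $O(\log^dn)$ dyadic boxes. Each predicate is a disjoint union of $O(\log^dn)$ such boxes. Give each record one coordinate for each pair of a box and one of the $2h+1$ summands. After normalization, this shows that the width is at most $\gamma=O(\sqrt h\log^dn)$.

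*Size.* Give all queries the target $v=\gamma^2\ln n$. Let $\mu=\gamma^2/(mv)$ and $K=(I+\mu\Phi^{\mathsf T}\Phi)^{-1}$, where $\Phi$ has columns $\phi_t$. Then $q^{\mathsf T}Kq\le\gamma^2/\mu=mv$.

An eigenvalue $x$ of $\mu\Phi^{\mathsf T}\Phi$ contributes $\frac12\big(\ln(1+x)-\frac x{1+x}\big)$ to $D(K)$. This is at most $x/8$, because its derivative is $x/(2(1+x)^2)\le1/8$. Hence

$$m\,G(v)\le\frac{m\mu n}8=\frac n{8\ln n}.$$

Theorem 1 with $\delta=1/4$ gives size $O(n/\log n)$.

*Accuracy.* Apply Lemma 3(4) with $r=1$ and $L=O(d\log n)$, and take a union bound. With probability at least $1-1/n$, all block errors are $O(\gamma\log n)$. For large $C_d$, this is at most $\epsilon\theta b/12$. In particular, every block has at most $2b$ records.

Under a predicate of selectivity at least $\theta$, each of the first two moments is then estimated within

$$\frac{2\epsilon/12}{1-\epsilon/12}\le\frac\epsilon3 .$$

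The moments and their estimates lie in $[0,1]$, so the variance error is at most $\epsilon/3+2\epsilon/3=\epsilon$. The $k$-th largest estimate is consequently within $\epsilon$ of the $k$-th largest variance. $\square$

**Proof of Proposition 1.** *Part 1.* Let $K$ equal $1/S$ on the span of the queries and 1 on its orthogonal complement. This gives the upper bound. For orthogonal queries, $\lambda_q=(S-1)/\|q\|^2$ gives the same value in (1).

*Part 2, upper bound.* Choose $\kappa\in(0,1)$ with $\kappa(2-\kappa)=S/n$. For independent standard Gaussians $g_t$, set

$$w_0=0,\qquad x_t=g_t-\kappa w_{t-1},\qquad w_t=w_{t-1}+x_t .$$

Then $\operatorname{Var}w_t\le1/(\kappa(2-\kappa))=n/S$, so the covariance $K$ of $x$ is feasible. It has $\det K=1$ and $\operatorname{tr}K-n\le\kappa^2n^2/S$. Thus

$$D(K)\le\frac S{2(2-\kappa)^2}=(1+o(1))\frac S8 .$$

*Part 2, lower bound.* The inverse of $\sum_qqq^{\mathsf T}$ is the tridiagonal second-difference matrix with one free end. The eigenvalues of $\sum_qqq^{\mathsf T}$ are therefore

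$$\Big(4\sin^2\frac{(2j-1)\pi}{4n+2}\Big)^{-1}\ge\frac{n^2}{\pi^2j^2},\qquad j=1,\dots,n .$$

Put every $\lambda_q=(S/2n)^2$ in (1). The identity $\prod_{j\ge1}(1+z^2/(\pi j)^2)=\sinh z/z$ gives

$$G(v)\ge\frac12\ln\frac{\sinh(S/2)}{S/2}-O(S^2/n)-\frac S8=(1-o(1))\frac S8.\qquad\square$$

**Proof of Corollary 1.** Dyadic intervals show that $\gamma=O(\log n)$. Hence $\gamma^2\log n=o(b/S)$. The all-ones query is the last prefix, and its target is at most $b$.

For fixed $\delta$, apply Theorem 1 with targets $b/((1+3\delta)S)$ and Theorem 2 with targets $b/S$. The additive terms in both size bounds are $o(mS)$. By Proposition 1, the minimum size is

$$(1\pm O(\delta)\pm o(1))\,\frac{mS}{8\ln2}.$$

Let $\delta\to0$. $\square$
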